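# On the Cost of Approximating One ReLU Neuron With Two Hidden Layers of MAM Neurons, With and Without Normalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two hidden layers of Multiply-And-Max/min (MAM) neurons with a normalized output are known to approximate Lipschitz functions on $[0,1]^N$ within $\epsilon$ using $O(\epsilon^{-N})$ parameters. We study how far this can be lowered for one ordinary ReLU neuron with $N$ non-null weights and a kink inside the domain, for fixed $N$ and $\epsilon\to0$. With a linear output, the optimal number of parameters is $\epsilon^{-2\sqrt N+O(1)}$, where $O(1)$ is bounded by an absolute constant. With a normalized output, and equally many positive and negative target weights, it is $\epsilon^{-\sqrt{2N}+O(1)}$. For these targets, normalization thus halves the effective dimension. The gain disappears, up to $O(1)$ in the exponent, if the dynamic range of the denominator is polynomial in $1/\epsilon$. We determine to the same precision the optimal number of neurons and the cost of pruning the first layer to any given fan-in. The lower bounds allow arbitrary real weights.**

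***Index Terms*—Approximation rate, lower bound, multiply-and-max/min, normalization, pruning.**

## I. Introduction

A Multiply-and-ACcumulate (MAC) neuron adds all its weighted inputs. A Multiply-And-Max/min (MAM) neuron adds only the largest and the smallest. Prono et al. [1] found that replacing the former by the latter yields networks that tolerate very aggressive pruning.

Bich et al. [2] supported this replacement with two approximation theorems for networks with two hidden MAM layers. With a normalized output, they approximate Lipschitz functions of $N$ variables uniformly using $O(\epsilon^{-N})$ parameters. With a linear output, they approximate twice continuously differentiable functions outside a small set. They leave efficiency open, and their results do not say what normalization contributes.

We address both questions for the function that a MAM layer is meant to replace: a single MAC neuron with ReLU activation, non-null weights and a kink inside the domain. We keep the two hidden layers of [2], fix $N$, and let $\epsilon\to0$. Table I gives the optimal exponents, each within an absolute additive constant.

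**TABLE I.** Optimal exponent of $1/\epsilon$. In the last row the target has $N/2$ weights of each sign.

| Network | Neurons | Parameters |
|---|---|---|
| Linear output, first-layer fan-in $r\le\sqrt N$ | $N/r$ | $r+N/r$ |
| Linear output, any fan-in | $\sqrt N$ | $2\sqrt N$ |
| Normalized output, any fan-in | $\sqrt{N/2}$ | $\sqrt{2N}$ |

The normalized network of [2] has first-layer fan-in one and a denominator of bounded dynamic range. Among networks with these two features, we show that its exponent $N$ is optimal within $10$, already for one neuron. Dropping the first feature lowers the exponent to about $2\sqrt N$. Dropping both lowers it to about $\sqrt{2N}$ for balanced signs, and no choice of weights does essentially better.

Section II discusses earlier work. Section III describes the model and the ideas of the proofs. Section IV states the theorems, Section V evaluates them on an example, and Section VI proves them.

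## II. Related Works

The closest work is [2]. We know of no published lower bound on the size of MAM networks, nor of a quantitative comparison of their two output stages.

Morphological networks also use maxima and minima, but with additive weights. Their universality, and its failure for several architectures, are studied in [3], [4]. In the direction opposite to ours, two hidden MAC layers represent every continuous piecewise-affine function exactly [5], [6]. Replacing a MAM network with linear output by a MAC network therefore has a cost independent of $\epsilon$.

Our constructions use two known devices. The first expresses a sum through minima and maxima. It appears in morphological filtering [7] and, in multiplicative form, in the sum-to-max covering of Bringmann, Künnemann and Węgrzycki [8]. The second is interpolation by a common random rounding, as in the Lovász extension [9]. Grouping the inputs into blocks of size $\sqrt N$ follows the classical depth-three circuit for parity.

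Our lower bounds adapt the random-order encoding in the satisfiability coding lemma of Paturi, Pudlák and Zane [10], which gives the tight depth-three bound for parity. That lemma concerns Boolean clauses and saves one bit per forced variable. Here the gates are real-valued, each gate reads its inputs at different precisions, and the saving must be proportional to $\log(1/\epsilon)$. Lemmas 2 and 3 supply this extension.

That quotients can outperform linear combinations is classical for polynomials [11]. The final step in the proof of Theorem 2(ii) is the standard argument for the rational degree of majority; see [12] for the general theory. Theorem 3 is in the spirit of the trade-offs between degree and weight for perceptrons [13].

## III. General Model and Proof Strategy

Let $N\ge3$ and $\mathbb X=[0,1]^N$. A MAM neuron with inputs $y_j$ computes

$$\Big[\max_j w_jy_j+\min_j w_jy_j+b\Big]^+,\qquad [t]^+=\max\{0,t\}. \tag{1}$$

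As in [2], $j$ runs over the whole previous layer, including connections of weight zero. All our networks have two hidden MAM layers. If $z_k$ are the outputs of the second, put

$$P=\sum_kc_kz_k,\qquad Q=\sum_kz_k .$$

The linear output is $Z=P$. The normalized output is $Z^*=P/Q$, for which we require $Q>0$ on $\mathbb X$. Its *dynamic range* is $R=\max_{\mathbb X}Q/\min_{\mathbb X}Q$.

For an integer $1\le r\le N$, let $\mathcal Z_r$ and $\mathcal Z_r^*$ be the linear and normalized networks in which each first-layer neuron has at most $r$ non-null weights. The choice $r=N$ imposes no restriction. We write $\#\mathrm n$ for the number of neurons and $\#\mathrm p$ for the number of non-null weights and biases.

For the upper bounds, let $n$ be of order $1/\epsilon$. A sum of $q$ inputs is approximately a minimum of $n^{q-1}$ maxima. Interpolating a function of about $N/q$ such sums takes about $n^{N/q}$ second-layer neurons. Normalization helps because a quotient can compare the positive and negative parts of the preactivation, although no neuron reads both in full.

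For the lower bounds, we lay a grid of spacing about $\epsilon$ over the kink. On about $n^{N-1}$ cells, some second-layer neuron must have high degree as a function of the cell's vertices. An encoding argument shows that one neuron can do this on only a small fraction of these cells.

## IV. Main Results

For real $s\ge1$ define

$$\rho=\min\{r,\sqrt s\},\qquad \nu_r(s)=\frac s\rho,\qquad \pi_r(s)=\rho+\frac s\rho=\min_{0<\kappa\le r}\Big(\kappa+\frac s\kappa\Big). \tag{2}$$

Both exponents are nondecreasing and $1$-Lipschitz in $s$. For $r\ge\sqrt s$ they equal $\sqrt s$ and $2\sqrt s$.

We say that a continuous $f:\mathbb X\to\mathbb R$ has a *full kink* if, on some ball contained in $\mathbb X$ with center $x^0$,

$$f(x)=\ell(x)+\gamma\,[\langle\alpha,x-x^0\rangle]^+, \tag{3}$$

where $\ell$ is affine, $\gamma=\pm1$, and every $\alpha_i\neq0$. A ReLU neuron has a full kink if its weights are non-null and its hyperplane meets the interior of $\mathbb X$. Implied constants, and the meaning of "small $\epsilon$", depend only on $N$ and $f$.

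**Theorem 1 (linear output):**

(i) Let $f(x)=g(\langle\alpha,x\rangle)$ with $g$ Lipschitz. For small $\epsilon$ there is a $Z\in\mathcal Z_r$ with $\sup_{\mathbb X}|f-Z|\le\epsilon$ and

$$\#\mathrm n=O\big(\epsilon^{-\nu_r(N)-2}\big),\qquad \#\mathrm p=O\big(\epsilon^{-\pi_r(N)-2}\big).$$

(ii) Let $f$ have a full kink. For small $\epsilon$, every $Z\in\mathcal Z_r$ with $|f-Z|\le\epsilon$ outside a set of measure at most $\epsilon$ has

$$\#\mathrm n\ge\epsilon^{-\nu_r(N)+8},\qquad \#\mathrm p\ge\epsilon^{-\pi_r(N)+10}.$$

**Theorem 2 (normalized output):**

(i) Let $f(x)=[\langle\alpha,x\rangle+\beta]^+$, where $\alpha$ has at most $M$ positive and at most $M$ negative entries, $1\le M\le N$. For small $\epsilon$ there is a $Z^*\in\mathcal Z^*_r$ with $\sup_{\mathbb X}|f-Z^*|\le\epsilon$ and

$$\#\mathrm n=O\big(\epsilon^{-\nu_r(M)-2}\big),\qquad \#\mathrm p=O\big(\epsilon^{-\pi_r(M)-2}\big).$$

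(ii) Let $f$ have a full kink. For small $\epsilon$, every $Z^*\in\mathcal Z^*_r$ with $|f-Z^*|\le\epsilon$ outside a set of measure at most $\epsilon$ has

$$\#\mathrm n\ge\epsilon^{-\nu_r(N/2)+8},\qquad \#\mathrm p\ge\epsilon^{-\pi_r(N/2)+10}.$$

The network built for Theorem 2(i) has dynamic range $2^{O(1/\epsilon)}$. The next theorem shows that a polynomial range, and even a range $2^{\epsilon^{-o(1)}}$, forces the exponents of the linear output, up to an additive constant.

**Theorem 3 (dynamic range):** Let $f$ have a full kink. For small $\epsilon$, every $Z^*\in\mathcal Z_r^*$ with $\sup_{\mathbb X}|f-Z^*|\le\epsilon$ and dynamic range $R$ has

$$\#\mathrm n\ge\frac{\epsilon^{-\nu_r(N-1)+8}}{(1+\log_2R)^N},\qquad \#\mathrm p\ge\frac{\epsilon^{-\pi_r(N-1)+10}}{(1+\log_2R)^N}.$$

### A. Limitations of the Current Approach

The theorems concern two hidden layers and are asymptotic in $\epsilon$, with constants that may grow quickly with $N$. They do not predict network sizes at moderate accuracy. The additive constants in the exponents are not optimized, and they make the lower bounds void for small $N$.

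The two parts of Theorem 2 match when the signs are balanced. Any neuron can be balanced to $M=\lceil N/2\rceil$ if the network may be fed $1-x_i$ in place of selected inputs $x_i$. Without this freedom, for unbalanced signs, we only place the effective dimension between $N/2$ and $M$.

## V. Examples

Take $N=784$ and $f(x)=[x_1+\dots+x_{392}-x_{393}-\dots-x_{784}]^+$. The bound of [2] is $\#\mathrm p=O(\epsilon^{-784})$. Table II lists what Theorems 1–3 give.

**TABLE II.** Bounds on the optimal exponent of $1/\epsilon$ in $\#\mathrm p$.

| First-layer fan-in | Linear | Normalized | Normalized, polynomial $R$ |
|---|---|---|---|
| $1$ | 775 to 787 | 383 to 395 | at least 774 |
| $4$ | 190 to 202 | 92 to 104 | at least 189.7 |
| unrestricted | 46 to 58 | 29.5 to 41.6 | at least 45.9 |

In each row the normalized output is strictly more economical than the linear one. The normalized construction of [2] has $r=1$ and $1/2\le Q\le2^N$, so the top right entry applies to it. Theorem 3 also shows that any normalized network with $O(\epsilon^{-41.6})$ parameters and uniform error $\epsilon$ has $\log_2R\ge\epsilon^{-1/200}$ for small $\epsilon$.

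## VI. Network Construction and Proofs of Theorems

### A. Network Construction

By rescaling the target, we assume $\sum_i|\alpha_i|\le1$ in this subsection and the next. Fix $1\le\rho\le\min\{r,\sqrt N\}$ and put $q=\lceil\rho\rceil$. Then $q\le r$ and $q<N$.

Split the indices with $\alpha_i>0$ into as few blocks of size at most $q$ as possible, and do the same for those with $\alpha_i<0$. Call the blocks $B_l$, with $l\in S_+$ and $l\in S_-$ respectively. Put $\sigma_l(x)=\sum_{i\in B_l}|\alpha_i|x_i\in[0,1]$.

**Lemma 1:** For each integer $n>N$ there are functions $u_l:\mathbb X\to[0,n]$ with

$$n\sigma_l-|B_l|\le u_l\le n\sigma_l, \tag{4}$$

and a first layer of fan-in at most $q$ with $O(n^q)$ neurons and parameters, for which the following holds. Let $U$ be uniform on $[0,1)$ and $J_l=\lfloor u_l(x)+U\rfloor$. For every $S\subseteq S_+\cup S_-$ and $G:\{0,\dots,n\}^S\to\mathbb R$, the function

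$$x\mapsto \mathbb E\,G\big((J_l)_{l\in S}\big)$$

is a linear combination of $(n+1)^{|S|}$ second-layer neurons with $O(n^{q-1})$ parameters each. If $G(j)=2^{\sum_l j_l}$, the coefficients are positive.

*Proof of Lemma 1:* Let $K_l$ be the set of vectors $(k_i)_{i\in B_l}$ of positive integers with sum $n$. Then $|K_l|\le n^{q-1}$. Define

$$u_{l,k}(x)=n(n-|B_l|)\max_{i\in B_l}\frac{|\alpha_i|x_i}{k_i},\qquad u_l=\min_{k\in K_l}u_{l,k}.$$

The maximum is at least $\sigma_l/n$, which gives the left inequality in (4). The right one is trivial if $\sigma_l=0$. Otherwise, take $k_i=\lfloor(n-|B_l|)|\alpha_i|x_i/\sigma_l\rfloor+1$. These integers sum to at most $n$. After increasing one of them to reach $n$, we have $u_{l,k}\le n\sigma_l$.

If a neuron has nonnegative inputs, nonpositive weights and at least one null weight, the maximum in (1) is zero. Since $q<N$, a first-layer neuron can therefore compute

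$$y_{l,k,j}=[j-u_{l,k}]^+,\qquad k\in K_l,\quad j\in\{0,\dots,n\}.$$

For $j\in\{0,\dots,n\}^S$, take a second-layer neuron with bias $1$, weight $-1$ on each $y_{l,k,j_l}$ with $l\in S$ and $k\in K_l$, and null weights elsewhere. It computes

$$z_j=\Big[1-\max_{l\in S}\,[j_l-u_l]^+\Big]^+=\Pr\{J_l\ge j_l\text{ for all }l\in S\},$$

because $J_l\ge j_l$ means $U\ge j_l-u_l$. For empty $S$ this is the constant $1$.

Any $G$ can be written as $G(j')=\sum_{j\le j'}c_j$, with the componentwise order, since this system is triangular. Taking expectations gives $\mathbb E\,G=\sum_jc_jz_j$. For $G(j)=2^{\sum_l j_l}$ the coefficients are $c_j=\prod_l\max\{1,2^{j_l-1}\}$. □

Put $\Sigma_\pm=\sum_{l\in S_\pm}J_l$. By (4), $|J_l-n\sigma_l|\le2|B_l|$. Hence, for all $x$ and $U$,

$$\big|\Sigma_+-\Sigma_--n\langle\alpha,x\rangle\big|\le2N. \tag{5}$$

### B. Upper Bounds With Linear and Normalized Output Neuron

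*Proof of Theorem 1(i):* Take $\rho=\min\{r,\sqrt N\}$ and use Lemma 1 to realize

$$Z=\mathbb E\,g\big((\Sigma_+-\Sigma_-)/n\big).$$

By (5) the error is $O(1/n)$, so $n=O(1/\epsilon)$ suffices. There are at most $N/\rho+2$ blocks, and $q\le\rho+1\le N/\rho+1$. Thus $\#\mathrm n=O(n^{N/\rho+2})$ and $\#\mathrm p=O(n^{\rho+N/\rho+2})$. □

*Proof of Theorem 2(i):* Take $\rho=\min\{r,\sqrt M\}$, so that $|S_\pm|\le M/\rho+1$. Put $t=\langle\alpha,x\rangle+\beta$, $A=\Sigma_++n\beta$, and

$$Q_+=\mathbb E\,2^A,\qquad Q_-=\mathbb E\,2^{\Sigma_-},\qquad P_0=\frac1n\,\mathbb E\big[2^A(A-\Sigma_-)\big].$$

By (5), $|P_0/Q_+-t|\le2N/n$ and $2^{nt-2N}\le Q_+/Q_-\le2^{nt+2N}$. Considering the two signs of $t$ separately, we obtain

$$\left|\frac{P_0}{Q_++Q_-}-[t]^+\right|\le\frac{2N}n+|t|\min\{1,2^{2N-n|t|}\}\le\frac{4N}n. \tag{6}$$

By Lemma 1, $Q_++Q_-$ is a positive combination of $O(n^{M/\rho+1})$ second-layer neurons. Moreover,

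$$nP_0=\mathbb E[2^AA]-\sum_{l\in S_-}\mathbb E[2^AJ_l],$$

and each term involves at most $|S_+|+1$ blocks. So $P_0=\sum_kc_kz_k$ for $O(n^{M/\rho+2})$ further neurons.

Multiplying the weights and bias of a neuron by a positive number multiplies its output by that number. Absorb the coefficients of $Q_++Q_-$ into their neurons, and give these neurons output weight zero. Multiply each neuron $z_k$ of $P_0$ by $\delta>0$, and give it output weight $c_k/\delta$. The normalized output is then

$$Z^*=\frac{P_0}{Q_++Q_-+\delta\sum_kz_k}.$$

Since $Q_-\ge1$, this converges uniformly to the quotient in (6) as $\delta\to0$. Choose $\delta$ so that the total error is at most $5N/n$. The sizes are counted as before, with $M$ in place of $N$. □

### C. Counting the Cells of High Degree

Let $n=2^T$ with $T\ge1$. Consider a grid of points $x(k)=(x_1(k_1),\dots,x_N(k_N))$, $k\in\{0,\dots,n\}^N$, where each $x_i(\cdot)$ is monotone. We regard neurons as functions of $k$.

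A *cell* is an index $a\in\{0,\dots,n-1\}^N$. Its vertices are $a+v$ with $v\in\{0,1\}^N$, and $v\oplus i$ denotes $v$ with coordinate $i$ flipped. The *degree* of a function on the cell is the degree of the multilinear polynomial in $v$ that represents it. A cell is *$s$-hard* if some second-layer neuron has degree at least $s$ on it.

Write each $a_i$ with $T$ binary digits, most significant first. A cell then has $NT$ digit *positions*, and those of $a_i$ form *column* $i$. The notation $\tilde O$ hides factors $C T^{C}$ with $C$ depending only on $N$.

The first lemma identifies digits of a cell that guarantee a lower bound on a weighted first-layer output.

**Lemma 2:** Let $\phi$ be a real multiple of a first-layer neuron of fan-in at most $r$. In each coordinate, $\phi$ is everywhere nondecreasing or everywhere nonincreasing. Each pair $(a,v)$ has a set $C$ of positions, its *certificate*, with these properties.

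(a) $C$ is an initial segment of each column, and $|C|\le rT$.

(b) If $a'$ agrees with $a$ on $C$, then $\phi(a'+v)\ge\phi(a+v)$.

(c) If $\phi(a+(v\oplus i))<\phi(a+v)$, then $C$ contains column $i$.

(d) As $(a,v)$ varies, the pair $(C,a|_C)$ takes $\tilde O(n^2)$ values.

The certificates depend on the multiplier only through its sign, and are empty if it is zero.

*Proof of Lemma 2:* Assume the multiplier is non-null. If it is negative, replace the neuron's weights $w$ by $-w$. In both cases $\phi$ is a nondecreasing function of

$$\max_ig_i(k_i)+\min_ig_i(k_i),\qquad g_i(j)=w_ix_i(j). \tag{7}$$

Each $g_i$ is monotone, which proves the first assertion.

At $k=a+v$, let $p$ be the least index attaining the maximum, and let $\theta$ be the value of the minimum. The set

$$\Gamma_i=\big\{j\in\{0,\dots,n-1\}:\ g_i(j)\ge\theta\text{ and }g_i(j+1)\ge\theta\big\}$$

is an initial or final interval, possibly empty. Define $C$ in column $i$ as follows.

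- If $w_i=0$, take nothing.
- If $w_i\ne0$, and either $i=p$ or $a_i\notin\Gamma_i$, take the whole column.
- Otherwise, take the shortest prefix of $a_i$ such that all integers with this prefix lie in $\Gamma_i$.

Property (a) is immediate. Changing digits outside $C$ preserves the $p$th term and keeps every term at least $\theta$, so it cannot decrease (7). The same holds for flipping $v_i$ when column $i$ is not contained in $C$. This proves (b) and (c).

For (d), there are $O(n)$ choices of $\theta$, $O(n)$ choices of $(p,a_p)$, and at most $(T+1)^N$ choices of $C$. Fix them, and consider a column $i\ne p$ that meets $C$. If $a_i\notin\Gamma_i$, exactly one of $g_i(a_i)$ and $g_i(a_i+1)$ is at least $\theta$, which determines $a_i$. If $a_i\in\Gamma_i$, deleting the last digit of the chosen prefix gives a dyadic interval that meets both $\Gamma_i$ and its complement. There is at most one such interval of each length. The column therefore allows at most three values of its digits in $C$. □

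A second-layer neuron can be written as

$$z=[F_1-F_2+b]^+,\qquad F_1=\max_jw_jy_j,\qquad F_2=\max_j(-w_jy_j).$$

Call the functions $w_jy_j$ the *branches* of $F_1$, and the functions $-w_jy_j$ those of $F_2$. The *load* of a cell for $z$ is the largest value of $|C|/T$ among the certificates of all branches at all its vertices. It is at most $r$.

**Lemma 3:** Let $z$ have $d$ non-null weights, let $s\in\{1,\dots,N\}$, and let $\kappa>0$. The number of cells of load $\kappa$ on which $z$ has degree at least $s$ is

$$\tilde O\Big(n^{N+6-s/\kappa}\,\min\{1,\ d\,n^{2-\kappa}\}\Big). \tag{8}$$

Every cell on which $z$ has positive degree has load at least $1$.

*Proof of Lemma 3:* We sort the cells into few types, and show that within a type many digits are determined by the others.

*Step 1: types.* On a cell $a$, the function $z$ is a linear combination of products

$$\mathbf 1[F_1\ge t_1]\cdot\mathbf 1[F_2\ge t_2],$$

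where $t_1,t_2$ are values of $F_1,F_2$ at vertices of the cell. If $z$ has degree at least $s$, one product depends on at least $s$ coordinates. Fix it, and fix a set $I$ of exactly $s$ such coordinates.

For each $i\in I$, one of the two factors depends on coordinate $i$. So there are $\tau(i)\in\{1,2\}$ and $v^i\in\{0,1\}^N$ with

$$F_{\tau(i)}(a+v^i)\ \ge\ t_{\tau(i)}\ >\ F_{\tau(i)}\big(a+(v^i\oplus i)\big). \tag{9}$$

Let $\phi_i$ be a branch of $F_{\tau(i)}$ attaining the maximum at $a+v^i$, and let $C_i$ be its certificate there. By Lemma 2(c), $C_i$ contains column $i$. In particular, the load is at least $1$.

For $\tau=1,2$, choose $\bar v^\tau$ with $F_\tau(a+\bar v^\tau)=t_\tau$, and let $D_\tau$ be the certificate of a maximizing branch there. Let $D_0$ be a certificate of the maximal size $\kappa T$.

Make these choices once for each cell being counted. Its *type* is

$$\big(I,\ (\tau(i),v^i,C_i)_{i\in I},\ \bar v^1,\bar v^2,\ D_0,D_1,D_2\big).$$

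The type records neither the branches nor the thresholds. By Lemma 2(a) there are $\tilde O(1)$ types.

*Step 2: recovering a column.* Let $a,a'$ have the same type and agree on $D_1\cup D_2$. By Lemma 2(b), each threshold of $a'$ is at least the corresponding threshold of $a$. By symmetry, the thresholds coincide.

Suppose that, for some $i\in I$, the two cells also agree on all positions of $C_i$ outside column $i$. We claim that $a_i=a_i'$.

Write $v^i\oplus i=v^i+\delta e_i$, where $e_i$ is the unit vector and $\delta=\pm1$. If $a_i\neq a'_i$, we may exchange the cells so that $\delta(a_i-a_i')\ge1$. Let $\phi_i$ be the branch chosen for $a$. By (9) it strictly decreases along one step in direction $\delta e_i$, so it is nonincreasing in that direction everywhere.

Let $a''$ be $a'$ with its $i$th coordinate replaced by $a_i$. Then $a''$ agrees with $a$ on $C_i$. Also, $a''+v^i$ is reached from $a'+v^i+\delta e_i$ by zero or more steps in direction $\delta e_i$. Therefore

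$$F_{\tau(i)}(a'+v^i+\delta e_i)\ge\phi_i(a'+v^i+\delta e_i)\ge\phi_i(a''+v^i)\ge\phi_i(a+v^i)\ge t_{\tau(i)}.$$

This contradicts (9) for $a'$ and proves the claim.

*Step 3: choosing an order.* Fix a type. Let $W$ be the set of positions in the columns of $I$ that lie outside $D_0\cup D_1\cup D_2$. For $\xi\in W$, let $m_\xi$ be the number of $i\in I$ with $\xi\in C_i$. The column of $\xi$ is one such $i$. We have

$$|W|\ge(s-3\kappa)T,\qquad \sum_{\xi\in W}m_\xi\le s\kappa T.$$

Given an order of $I$, call $\xi\in W$ *forced* if its own column comes first among these $m_\xi$ indices. For a uniformly random order this has probability $1/m_\xi$. Since $1/m\ge2/\kappa-m/\kappa^2$, the expected number of forced positions is at least

$$\frac{2(s-3\kappa)T}{\kappa}-\frac{sT}{\kappa}=\Big(\frac s\kappa-6\Big)T. \tag{10}$$

Fix an order with at least this many forced positions. It depends only on the type.

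*Step 4: counting.* Suppose two cells of this type agree on all positions that are not forced. They then agree on $D_1\cup D_2$ and on all columns outside $I$. Proceed through $I$ in the chosen order. A position of $C_i$ outside column $i$ is either not forced or lies in an earlier column. By induction and Step 2, the cells agree on column $i$. Hence they are equal.

By (10), the type contains at most $n^{N+6-s/\kappa}$ cells. Moreover, none of the $\kappa T$ positions of $D_0$ is forced. By Lemma 2(d), applied to the $2d$ branches with non-null weight, their digits take $\tilde O(dn^2)$ values rather than $n^\kappa$. This gives the second term in the minimum in (8). □

**Lemma 4:** For $s\in\{1,\dots,N\}$, the number of $s$-hard cells of a network with first-layer fan-in at most $r$ is both

$$\tilde O\big(\#\mathrm p\cdot n^{N+8-\pi_r(s)}\big)\qquad\text{and}\qquad\tilde O\big(\#\mathrm n\cdot n^{N+6-\nu_r(s)}\big).$$

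*Proof of Lemma 4:* The relevant loads take $\tilde O(1)$ values in $[1,r]$. For each of them, (8) is $\tilde O(d\,n^{N+8-\kappa-s/\kappa})$. Using (2) and summing over the second layer gives the first bound.

For the second, let $\rho=\min\{r,\sqrt s\}$. By (8), loads at most $\rho$ contribute $\tilde O(n^{N+6-s/\rho})$ cells per neuron. Larger loads occur only if $\rho=\sqrt s=\nu_r(s)$. Such a cell has a certificate of more than $\rho T$ positions for one of the at most $2\,\#\mathrm n$ functions $\pm y_j$. By Lemma 2(d), the whole network has $\tilde O(\#\mathrm n\cdot n^{N+2-\rho})$ such cells. □

### D. Lower Bounds With Linear and Normalized Output Neuron

Let $f$ satisfy (3), and let $0<\eta<1$ be a small constant depending only on $N$, fixed in each proof below. Put $h=c/n$ and consider the grids

$$x_i(k_i)=x^0_i+\frac h{\alpha_i}\Big(k_i-\frac n2-\frac1{2N}+\omega_i\Big),\qquad\omega\in[0,\eta/N]^N.$$

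The constant $c>0$ is chosen so that they all lie in the ball of (3). Let $n$ be the largest power of two with $\epsilon\le c'/n$, where $0<c'\le\eta c$ is another constant. Then $n=\Theta(1/\epsilon)$ and $\epsilon\le\eta h$.

Define the *level* of $k$ as the half-integer

$$\lambda(k)=\sum_ik_i-\frac{nN}2-\frac12 .$$

It satisfies $|\langle\alpha,x(k)-x^0\rangle-h\lambda(k)|\le\eta h$. To treat both outputs together, redefine $Q\equiv1$ in the linear case, and put $H=\gamma(P-\ell Q)/h$. At every grid point where the error is at most $\epsilon$,

$$\big|H-[\lambda]^+Q\big|\le2\eta\,Q. \tag{11}$$

Each half-integer in $[-N,N]$ is the level of $\Omega(n^{N-1})$ integer points of $[n/4,3n/4]^N$. To see this, choose $N-1$ coordinates within $n/(8N)$ of $n/2$ and solve for the last.

As $\omega$ varies, the grid points sweep disjoint boxes of volume $\Theta(n^{-N})$. By averaging, some $\omega$ places only $O(\epsilon n^N)=O(c'n^{N-1})$ grid points in the exceptional set, with a constant independent of $c'$. Each point is a vertex of at most $2^N$ cells. Choosing $c'$ small, and then such an $\omega$, gives the following.

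$(\ast)$ For each half-integer $\lambda_0\in[-N,N]$, there are $\Omega(n^{N-1})$ cells with $\lambda(a)=\lambda_0$ whose vertices all satisfy (11).

We use three elementary facts about functions on $\{0,1\}^N$.

- A function of degree less than $N$ has alternating sum zero.
- Multiplication by an affine function raises the degree by at most one.
- A function of degree at most $s$ that vanishes on a Hamming ball of radius $s$ is zero. Indeed, move the center to $0$ and evaluate at the support of a monomial of least degree.

*Proof of Theorem 1(ii):* Take the cells given by $(\ast)$ for $\lambda_0=1/2-N$. On each, $[\lambda]^+$ is $1/2$ at the top vertex and zero at the others. If such a cell is not $N$-hard, then $H$ has degree less than $N$ on it. Taking alternating sums in (11) gives $1/2\le2^{N+1}\eta$, which is false for small $\eta$.

There are therefore $\Omega(n^{N-1})$ cells that are $N$-hard. Lemma 4 gives $\#\mathrm p\ge n^{\pi_r(N)-9-o(1)}$ and $\#\mathrm n\ge n^{\nu_r(N)-7-o(1)}$, which imply the claim. □

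*Proof of Theorem 2(ii):* Let $s=\lfloor N/2\rfloor$ and take the cells given by $(\ast)$ for $\lambda_0=-s-1/2$. If one of them is not $s$-hard, we obtain functions on $\{0,1\}^N$ with

$$\deg H\le s,\qquad\deg Q\le s-1,\qquad Q>0,\qquad\Big|H(v)-\big[|v|-s-\tfrac12\big]^+Q(v)\Big|\le2\eta\,Q(v),$$

where $|v|=\sum_iv_i$. We show that no such pair exists when $\eta$ is small in terms of $N$.

Otherwise, take pairs with $\eta\to0$, scale them so that $\max Q=1$, and pass to a convergent subsequence. The limit obeys the same degree bounds, has $\max Q=1$, and satisfies $H=[|v|-s-1/2]^+Q$. Thus $H$ vanishes for $|v|\le s$, so $H\equiv0$. Then $Q$ vanishes for $|v|\ge s+1$, which is a Hamming ball of radius $N-s-1\ge s-1$. Hence $Q\equiv0$, a contradiction.

So $\Omega(n^{N-1})$ cells are $s$-hard. Lemma 4 gives $\#\mathrm p\ge n^{\pi_r(s)-9-o(1)}$ and $\#\mathrm n\ge n^{\nu_r(s)-7-o(1)}$. Replacing $s$ by $N/2$ changes either exponent by at most $1/2$. □

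*Proof of Theorem 3:* Now (11) holds on the whole grid. Put $L=\lceil\log_2R\rceil+N$. If $L>n/4$, both asserted bounds are below $1$ for small $\epsilon$, because $\nu_r(N-1)\le\pi_r(N-1)\le N$. So assume $L\le n/4$. All distances below are in the maximum norm.

Let $k^0\in[n/4,3n/4]^N$ have level $1/2$. We claim that some $(N-1)$-hard cell has all its vertices within distance $L$ of $k^0$. Suppose not. Then $H$ and $H-\lambda Q$ have degree less than $N$ on all cells in this neighborhood.

Let $\mathbb S$ be the set of grid points with $|\lambda|<N$, and let $k^*\in\mathbb S$ maximize $Q(k)\,2^{-\|k-k^0\|}$ over $\mathbb S$. Comparison with $k^0$ gives $\|k^*-k^0\|\le\log_2R$. Maximality also gives

$$Q(k)\le2^NQ(k^*)\qquad\text{for }k\in\mathbb S\text{ with }\|k-k^*\|\le N. \tag{12}$$

Assume first that $\lambda(k^*)>0$. On each cell of the neighborhood, the value of $H$ at the top vertex is a signed sum of its values at the other vertices, whose levels are lower by between $1$ and $N$. Expand $H(k^*)$ in this way, and repeat for every resulting point of positive level. After at most $N$ rounds, $H(k^*)$ is a signed sum of at most $2^{N^2}$ values $H(k)$ with $-N<\lambda(k)<0$ and $\|k-k^*\|\le N$. All cells used lie in the neighborhood. By (11) and (12),

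$$\big(\tfrac12-2\eta\big)Q(k^*)\le H(k^*)\le2^{N^2}\cdot2\eta\cdot2^NQ(k^*),$$

which is false for small $\eta$.

If $\lambda(k^*)<0$, note that (11) also reads $|(H-\lambda Q)-[-\lambda]^+Q|\le2\eta Q$. The same argument applies to $H-\lambda Q$, expanding from bottom vertices. This proves the claim.

There are $\Omega(n^{N-1})$ choices of $k^0$, and one cell serves at most $(2L+1)^N$ of them. Hence $\Omega\big(n^{N-1}/(1+\log_2R)^N\big)$ cells are $(N-1)$-hard. Lemma 4 with $s=N-1$ completes the proof. □

## VII. Conclusion

For fixed $N$ and small $\epsilon$, two hidden MAM layers with a linear output need $\epsilon^{-2\sqrt N+O(1)}$ parameters to approximate a ReLU neuron with a full kink, and this many suffice. Pruning the first layer to fan-in $r\le\sqrt N$ changes the exponent to $r+N/r+O(1)$. For balanced signs, normalization replaces $N$ by $N/2$ in these expressions, while a denominator of polynomial dynamic range can lower them only by an additive constant. The optimal exponent of the normalized network for strongly unbalanced signs remains open.
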